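# Halving the Capacity Violation in Constant-Height Hierarchical Graph Partitioning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When communicating tasks are placed on a parallel machine, the price of a message depends on how far it climbs in the hierarchy of cores, sockets and servers. *Hierarchical graph partitioning* asks for the cheapest placement of $n$ tasks on the leaves of a level-regular hierarchy of height $h$ that overloads no leaf. Hajiaghayi, Johnson, Khani and Saha gave an $O(\log n)$-approximation for constant $h$ that violates the leaf capacities by a factor $(1+\epsilon)(h+1)$. Räcke and Stotz lowered this factor to $(1+\epsilon)h$.

For all constants $h\ge2$ and $\epsilon>0$, we give a polynomial-time $O(\log n)$-approximation with violation $(1+\epsilon)(h/2+\log_2h)$. For $h\le6$ the violation is $(1+\epsilon)(\lfloor h/2\rfloor+1)$. This improves the known bound for every constant $h\ge3$. Unless P = NP, the leading coefficient $1/2$ is optimal, and the bound for $2\le h\le6$ is optimal up to the factor $1+\epsilon$.

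**Keywords:** approximation algorithms; graph partitioning; load balancing

## 1. INTRODUCTION

A stream processing job consists of tasks that exchange data. The machine that runs it consists of cores grouped into sockets, servers and racks. Two tasks communicate cheaply when they share a small unit of this hierarchy, so a scheduler would like to keep them close. It cannot keep all tasks close, because each core sustains only a limited load. Hajiaghayi, Johnson, Khani and Saha [9] formalized this trade-off as the hierarchical graph partitioning (HGP) problem.

An instance contains a graph $G=(V,E)$ on $n$ vertices, with demands $d(v)\in(0,1]$ and edge weights $w(e)>0$. It also contains a rooted tree $H$ of height $h$. The root has level $0$, and every node of level $j<h$ has exactly $\Delta_j$ children. Finally, there are cost multipliers $cm(0)\ge\dots\ge cm(h)\ge0$.

A *solution* is a map $p$ from $V$ to the leaves of $H$. The *load* of a leaf is the total demand mapped to it, and $p$ is *feasible* if every load is at most $1$. Writing $\mathrm{LCA}$ for the level of the lowest common ancestor, we set
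$$\mathrm{cost}(p)=\sum_{uv\in E}w(uv)\cdot cm\big(\mathrm{LCA}(p(u),p(v))\big).$$
We consider instances that have a feasible solution, and $\mathrm{OPT}$ is the least cost of one.

### 1.1 Related Works

For $h=1$, HGP contains $k$-balanced graph partitioning. Andreev and Räcke [1] showed that this problem has no finite approximation ratio without capacity violation, unless P = NP. Feldmann and Foschini [7] obtained ratio $O(\log n)$ with violation $1+\epsilon$. Krauthgamer, Naor and Schwartz [11] obtained ratio $O(\sqrt{\log n\log k})$ with violation $2$.

Two papers are closest to ours. The main theorem of [9] gives ratio $O(\log n)$ with violation $(1+\epsilon)(h+1)$ for constant $h$. Räcke and Stotz [14] used spreading metrics to obtain ratio $O(\log n)$ with violation $(1+\epsilon)h$, in polynomial time for arbitrary $h$. To our knowledge this is the best published bound, also for constant $h$. Both results lose one unit of capacity per level.

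Hierarchical costs have also been studied for hypergraphs [12], and experimentally under the name of process mapping [5].

### 1.2 Results and Techniques

**Definition 1** *An $(\alpha,\beta)$-bicriteria approximation algorithm for HGP returns a solution of cost at most $\alpha\cdot\mathrm{OPT}$ in which every load is at most $\beta$.*

Let
$$\beta_h=\begin{cases}\lfloor h/2\rfloor+1&\text{if }h\le6,\\ h/2+\log_2h&\text{if }h\ge7.\end{cases}$$
Then $\beta_h<h$ for every $h\ge3$. The main contribution of this paper is an algorithm with essentially this violation.

**Theorem 1** *For all constants $h\ge1$ and $\epsilon>0$, HGP with height $h$ has a polynomial-time $(O(\log n),(1+\epsilon)\beta_h)$-bicriteria approximation algorithm. If $G$ is a tree, the guarantee is $(1,(1+\epsilon)\beta_h)$.*

The degrees $\Delta_j$ are unrestricted, and the constant in $O(\log n)$ is absolute. As in [9], the height must be constant: our bound on the exponent of the running time is a tower of exponentials of height $O(h)$. We do not improve on [14] when $h$ is part of the input.

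To show how little room is left in Theorem 1, we add a lower bound.

**Theorem 2** *Fix $h\ge2$, an integer $c\ge1$ and $\beta<\lfloor h/2\rfloor+1$. Unless P = NP, HGP with height $h$ has no polynomial-time $(n^c,\beta)$-bicriteria approximation algorithm, even when $G$ is a tree with unit demands.*

Like [9], we reduce to trees using Räcke's decomposition [13], compute nested clusters by dynamic programming, and pack the clusters into $H$. In [9] each cluster only has to obey a bound on its demand. We compute clusters with a stronger property. They can be combined into *groups*, so that a level-$j$ group splits into only slightly more than $\Delta_j$ groups of the next level, while a single cluster splits into just $\Delta_j$.

The main new idea is in the packing. If a node holds $N$ groups, their parts amount to slightly more than $N$ per child, so a few children must take $N+1$. Repeating this at every level would give load $h$. We arrange that each such child is of one of two kinds.

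- It holds only single clusters. Then nothing overflows at the next level.
- It holds a piece that has been cut to half its size. Then any child that takes an extra group at the next level receives only groups of half the size.

So the number of groups per node grows by one every *two* levels, except when the groups are halved. Group sizes can grow back further down in $H$. We show that they grow slowly enough for the exceptions to add only $\log_2h$ to the load.

Several ingredients are borrowed. Rounding to types and enumerating patterns comes from Hochbaum and Shmoys [10] and, for vectors, from Chekuri and Khanna [3]. Small vectors are classified by direction as in [2, 4]. The dynamic program combines the component counts of [1, 7] with the one active set per level of [9]. Lemma 5 is a shifting argument in the style of Shmoys and Tardos [15]. The marked tokens in Section 5 follow the reduction to 4-Partition in Garey and Johnson [8].

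## 2. PRELIMINARY

We assume $cm(h)=0$, as in [9]. Subtracting $cm(h)$ from all multipliers lowers every cost by the same nonnegative amount, so an approximation ratio for the new instance also holds for the original one. We assume $\Delta_j\le n$, since no solution uses more than $n$ children of a node. We also assume that $\epsilon\le1$ is rational.

Let $C_j=\Delta_j\cdots\Delta_{h-1}$ be the number of leaves below a level-$j$ node, so $C_h=1$. For $X\subseteq V$ let $d(X)=\sum_{v\in X}d(v)$.

For a vector $y$, $|y|$ is its $\ell_1$ norm. Inequalities and floors of vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\mathbf e_t$ is the $t$-th unit vector. A set $K$ of nonnegative vectors is *down-closed* if $0\le y'\le y\in K$ implies $y'\in K$.

## 3. HGP ON TREES

Let $T$ be a tree with $V\subseteq V(T)$ and nonnegative edge weights $w_T$.

**Definition 2** *A* labeling *is a map $\ell:E(T)\to\{0,\dots,h\}$. Its cost is $\sum_f w_T(f)\,cm(\ell(f))$. Its* level-$j$ clusters *are the nonempty intersections of $V$ with the components that remain after deleting all edges of label less than $j$. A solution* respects *$\ell$ if, for every $j$, it maps each level-$j$ cluster below a single level-$j$ node of $H$.*

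The only level-$0$ cluster is $V$. A *level-$j$ set* is a union of level-$j$ clusters, possibly empty. For $j<h$, every level-$j$ set is also a level-$(j+1)$ set.

Let $\mathrm{OPT}_T$ be the least cost of a labeling that is respected by some feasible solution. This section proves the following.

**Theorem 3** *For constant $h$ and $\epsilon$, one can find in polynomial time a labeling of cost at most $\mathrm{OPT}_T$, together with a solution that respects it and has all loads at most $(1+\epsilon)\beta_h$.*

We first relax the requirement that a feasible solution respects the labeling. We then solve the relaxed problem by dynamic programming (Theorem 4), and turn its answer into a solution (Theorem 5). Throughout, parts of a partition may be empty.

**Definition 3** *Let $0<\xi\le1$. A $\xi$-grouping of a labeling designates, for each $j$, some level-$j$ sets as* level-$j$ groups*, so that the following hold.*

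1. *Every level-$j$ cluster is a level-$j$ group. So is every level-$j$ set contained in a level-$j$ group.*
2. *Every level-$h$ group has demand at most $1+\xi$.*
3. *For $j<h$, every level-$j$ group can be partitioned into $\Delta_j+\lfloor\xi\Delta_j\rfloor$ level-$(j+1)$ groups.*
4. *For $j<h$, every level-$j$ cluster can be partitioned into $\Delta_j$ level-$(j+1)$ groups.*

*The grouping is* efficient *if the partitions in Conditions 3 and 4 can be found in polynomial time.*

### 3.1 Finding a Grouping

**Theorem 4** *For constant $h$ and constant rational $\xi$, one can find in polynomial time a labeling of cost at most $\mathrm{OPT}_T$ with an efficient $\xi$-grouping.*

For $j=h,h-1,\dots,0$ we define three things:

- constants $D_j$, $R_j$ and $\delta_j\le1$, which depend only on $h$ and $\xi$;
- a down-closed set $K_j\subseteq\{y\in\mathbb R_{\ge0}^{D_j}:|y|\le R_j\}$, which does not depend on the labeling;
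- a *profile* $z_j(X)\in\mathbb R_{\ge0}^{D_j}$ for each level-$j$ set $X$, which is additive over disjoint sets and nonzero on clusters.

A level-$j$ cluster $Q$ is *valid* if $z_j(Q)\in K_j$. A profile $z_j(X)$ is defined only when all clusters of deeper levels inside $X$ are valid. A labeling is *valid* if all its clusters are.

**Level $h$.** Let $n'=\lceil2n/\xi\rceil$, and let $d'(v)$ be $d(v)$ rounded up to a multiple of $1/n'$. Set
$$D_h=1,\quad z_h(X)=d'(X),\quad K_h=[0,1+\xi/2],\quad R_h=2,\quad\delta_h=\xi/2.$$

**Level $j<h$.** Write $D,R,\delta$ for $D_{j+1},R_{j+1},\delta_{j+1}$, and let
$$A=\big\lceil\max\{4D,\ 8(R+1)/\delta\}\big\rceil,\qquad M=\big\lceil6(A+1)^D/\delta\big\rceil.$$
A *direction* is a vector $\theta\in\{0,1/A,\dots,1\}^D$ with $3/4\le|\theta|\le1$. We introduce a set of *types* $t$, each with a vector $b_t$. For each direction $\theta$ there is one *small* type, with vector $\theta/M$. For each direction $\theta$ and each integer $i$ with $A\le i\le AMR$ there is one *large* type, with vector $i\theta/(AM)$.

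Let $D_j$ be the number of types. At most $(A+1)^D$ of them are small, and all satisfy $|b_t|\ge1/(2M)$.

Every nonzero $y\in K_{j+1}$ receives a type $t(y)$ and an *amount* $\lambda(y)\in(0,1]$. Its direction is $\theta=\lfloor Ay/|y|\rfloor/A$, which has norm at least $1-D/A\ge3/4$.

- If $|y|\le1/M$, then $y$ has the small type of this direction and amount $M|y|$.
- Otherwise $y$ has the large type of this direction with $i=\lfloor AM|y|\rfloor$, and amount $1$.

Rounding the direction loses at most $|y|/A$ in each coordinate, and so does rounding the norm. With $\lambda=\lambda(y)$ and $b=b_{t(y)}$, we get $\lambda b\le y\le\lambda b+(2|y|/A)\mathbf1$. Summing the coordinates and using $A\ge4D$ gives $|y|\le2\lambda|b|$. Hence
$$\lambda b\ \le\ y\ \le\ \lambda\Big(b+\frac4A|b|\,\mathbf1\Big).\tag{1}$$

A valid level-$(j+1)$ cluster $Q$ inherits a type $t(Q)$ and an amount $\lambda(Q)$ from $z_{j+1}(Q)$. For a level-$j$ set $X$ we define
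$$z_j(X)=\frac1{\Delta_j}\sum_{Q\subseteq X}\lambda(Q)\,\mathbf e_{t(Q)},\tag{2}$$
where the sum is over level-$(j+1)$ clusters.

A *pattern* is a vector $\nu\in\mathbb Z_{\ge0}^{D_j}$ with $\sum_t\nu_tb_t\in K_{j+1}$. Every pattern has $|\nu|\le2MR$. Let $\chi$ be the indicator vector of the small types, and set
$$K_j=\Big\{y\ge0:\ \Delta_jy\le\sum_{i=1}^{\Delta_j}(\nu^i+\chi)\text{ for some patterns }\nu^1,\dots,\nu^{\Delta_j}\Big\}.$$
Finally, let $R_j=2MR+D_j$ and $\delta_j=\xi/D_j$.

Membership in $K_j$ can be tested in polynomial time, by induction. A constant number of tests in $K_{j+1}$ lists all patterns, and there are only $(\Delta_j+1)^{O(1)}$ multisets of $\Delta_j$ patterns to try.

**Lemma 1** *A labeling that is respected by a feasible solution is valid.*

PROOF. For a level-$j$ node $a$ of $H$, let $P(a)$ be the set of vertices that the solution maps below $a$. This is a level-$j$ set. We show by downward induction on $j$ that $z_j(P(a))\in K_j$. Since $K_j$ is down-closed, it follows that all level-$j$ clusters are valid.

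For $j=h$ we have $d'(P(a))\le1+n/n'\le1+\xi/2$.

Let $j<h$, and let $a_1,\dots,a_{\Delta_j}$ be the children of $a$. Put $x^i=\sum_{Q\subseteq P(a_i)}\lambda(Q)\mathbf e_{t(Q)}$, summing over level-$(j+1)$ clusters. By (1) and induction,
$$\sum_tx^i_tb_t\le z_{j+1}(P(a_i))\in K_{j+1}.$$
Thus $\lfloor x^i\rfloor$ is a pattern. The large coordinates of $x^i$ are integers, so $x^i\le\lfloor x^i\rfloor+\chi$. Since $\Delta_jz_j(P(a))=\sum_ix^i$, we conclude that $z_j(P(a))\in K_j$. □

**Lemma 2** *A valid labeling has an efficient $\xi$-grouping.*

PROOF. Call a level-$j$ set $X$ a group if $z_j(X)\le y+\delta_j\mathbf1$ for some $y\in K_j$. Conditions 1 and 2 of Definition 3 are immediate.

Let $X$ be a level-$j$ group with $j<h$. By enumeration, find patterns with
$$\Delta_jz_j(X)\le\sum_{i=1}^{\Delta_j}(\nu^i+\chi)+\delta_j\Delta_j\mathbf1.\tag{3}$$
If $X$ is a cluster, then $z_j(X)\in K_j$, and we choose the patterns so that (3) holds without its last term. We now distribute the level-$(j+1)$ clusters of $X$ among parts $X_1,\dots,X_{\Delta_j}$.

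For each large type $t$, give $X_i$ exactly $\nu^i_t$ clusters of type $t$, for as long as the supply lasts. At most $\delta_j\Delta_j$ clusters of each large type are left over, hence at most $\lfloor\xi\Delta_j\rfloor$ in total. Each of them becomes a part by itself, and is a group. If $X$ is a cluster, nothing is left over.

For each small type $t$, go through the parts $X_i$ in order. Add clusters of type $t$ to $X_i$ until their total amount reaches $\nu^i_t+2$ or the supply ends. By (3) and $\delta_j\le1$, this places all of them. Part $X_i$ receives an amount of at most $\nu^i_t+3$.

It remains to check that each $X_i$ is a group. Let $y^i=\sum_t\nu^i_tb_t\in K_{j+1}$ and $\eta=3\sum_{t\text{ small}}b_t$. Then $|\eta|\le3(A+1)^D/M\le\delta/2$, and
$$\sum_{Q\subseteq X_i}\lambda(Q)b_{t(Q)}\le y^i+\eta.$$
Summing (1) over the clusters of $X_i$ gives
$$z_{j+1}(X_i)\le y^i+\eta+\frac4A(R+1)\mathbf1\le y^i+\delta\mathbf1.$$
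This proves Conditions 3 and 4. □

**Lemma 3** *A cheapest valid labeling can be found in polynomial time.*

PROOF. Root $T$, and consider a labeling of the subtree of a node $x$. At each level, call the component containing $x$ *open* and all other components *closed*. Closed components are unaffected by labels outside the subtree.

The *signature* of the labeling is a tuple $(y_0,\dots,y_h)$. Here $y_h$ is the rounded demand in the open level-$h$ component. For $j<h$, $y_j$ is the right side of (2), summed over the closed level-$(j+1)$ clusters inside the open level-$j$ component.

By induction, the coordinates of $y_j$ are multiples of $1/(n'C_j)$ in $[0,n]$. So there are polynomially many signatures. For each $x$ and each signature, we store a cheapest labeling whose closed clusters are all valid.

*Passing an edge.* Giving label $i$ to the edge $f$ above $x$ costs $w_T(f)cm(i)$ and closes the open components of levels $j=h,h-1,\dots,i+1$. We process these levels in that order. When level $j$ is reached, $y_j$ is the profile of its component. If $y_j=0$, the component contains no vertex of $V$ and we do nothing. Otherwise we reject unless $y_j\in K_j$. If we do not reject, we add $\lambda(y_j)\mathbf e_{t(y_j)}/\Delta_{j-1}$ to $y_{j-1}$ and reset $y_j$ to zero.

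*Combining children.* The signature at $x$ is $(0,\dots,0,d'(x))$ plus the sum of the tuples passed up by its children, where $d'(x)=0$ for $x\notin V$. Costs add as well. We merge the children one at a time, trying all pairs of tuples.

At the root we close levels $h,\dots,1$ and require $y_0\in K_0$. The cheapest surviving entry is a cheapest valid labeling. □

Lemmas 1–3 prove Theorem 4.

### 3.2 Packing the Groups

Set
$$\zeta=\frac{\epsilon}{2(h+1)},\qquad\xi=\frac{\zeta}{6h^3}.$$

**Theorem 5** *Given a labeling with an efficient $\xi$-grouping, one can find in polynomial time a solution that respects the labeling and has all loads at most $(1+\epsilon)\beta_h$.*

Define the *volume* of a level-$j$ group $X$ to be $(1-\zeta)^{j+1}d(X)/C_j$. We call one group *lighter* than another if its volume is smaller. Volumes have three properties.

- Every group has volume at most $1$. Indeed, Conditions 2 and 3 give $d(X)\le(1+\xi)^{h+1}C_j$, and $(1-\zeta)(1+\xi)^{h+1}\le1$.
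- If a level-$j$ group of volume $u$ is partitioned into level-$(j+1)$ groups, their total volume is $(1-\zeta)\Delta_ju$.
- The demand of a level-$h$ group is at most $(1-\zeta)^{-(h+1)}\le1+\epsilon$ times its volume.

So it suffices to give each leaf a total volume of at most $\beta_h$.

**Lemma 4** *A nonempty level-$j$ group of volume $u$ can be partitioned into one level-$j$ cluster and two level-$j$ groups of volume at most $u/2$ each.*

PROOF. List its clusters in any order, and take the first one at which the running volume reaches $u/2$. The clusters before it form one group and the clusters after it form the other. □

We call the three sets the *center* and the two *halves*. For an empty group, all three are empty.

**The algorithm.** Working from the top down, we give each node of level $j\ge1$ a list of disjoint level-$j$ groups, some of which may be empty. We also declare each such node *plain*, *exact* or *mixed*. The list of an exact node will consist of clusters and empty sets.

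First partition $V$ into $\Delta_0$ groups by Condition 4. Each level-$1$ node receives one of them and is plain.

Now consider a node of level $1\le j<h$ that holds $L$ groups, and write $\Delta=\Delta_j$. Partition each of its groups, using Condition 4 if the node is exact and Condition 3 otherwise. Empty groups are partitioned into empty parts. This yields $L\Delta+x$ parts, where $x=0$ for an exact node and $x=L\lfloor\xi\Delta\rfloor$ otherwise.

Sort the parts by nondecreasing volume. The $r$ lightest parts go to $s$ *special* children, as follows.

1. **Plain node.** Let $r=(L+1)(2L+1)x$ and $s=(2L+3)x$. Cut $(L+1)x$ of the $r$ parts by Lemma 4, leaving $2L(L+1)x$ of them uncut. Give $L+1$ centers to each of $x$ children, and declare them exact. Give one half and $L$ uncut parts to each of $2(L+1)x$ further children, and declare them mixed.
2. **Mixed node.** Let $r=(L+1)x$ and $s=x$. Give $L+1$ of the $r$ parts to each of $x$ children, and declare them plain.
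3. **Exact node.** Let $r=s=0$.

In all cases $r=Ls+x$, so $L(\Delta-s)$ parts remain. Deal them in sorted order, round robin, to the other $\Delta-s$ children. We call these children *ordinary*. Each receives $L$ groups and is declared plain.

A list grows by at most one entry per level, so $L\le j\le h$. Therefore
$$s\le r\le6L^3\xi\Delta\le\zeta\Delta,\tag{4}$$
and there are always enough children.

Each vertex is finally mapped to the leaf whose groups contain it. The lists of the level-$j$ nodes partition $V$ into level-$j$ sets, so this solution respects the labeling.

**Lemma 5** *Suppose that some $m\ge1$ groups held by a non-leaf node have average volume at most $u$. Then:*

*(a) each of the $r$ lightest parts has volume at most $u$;*

*(b) the $m-1$ lightest groups of each ordinary child have total volume at most $mu$.*

PROOF. Let $v_1\le v_2\le\cdots$ be the volumes of the parts, and let $v_0=0$. The $m$ groups yield at least $m\Delta$ parts, so
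$$v_1+\dots+v_{m\Delta}\le(1-\zeta)\Delta mu.$$
For $0\le i<m$, the number $v_{r+i\Delta}$ is at most each of $v_{r+i\Delta+1},\dots,v_{(i+1)\Delta}$. By (4), these are $\Delta-r\ge(1-\zeta)\Delta$ numbers. The index ranges for different $i$ are disjoint. Hence
$$\sum_{i=0}^{m-1}v_{r+i\Delta}\le mu.$$
The smallest term is $v_r$, which gives (a). The $i$-th group dealt to an ordinary child has rank at most $r+i(\Delta-s)\le r+i\Delta$. Summing over $1\le i\le m-1$ gives (b). □

The *surplus* of a plain level-$j$ node with $N$ groups is $m=2N-j$. It measures how far the node is ahead of the rate of one group per two levels. Since $N\le j$, we have $m\le N$. The next lemma says that a large surplus comes with many light groups.

Define $\sigma_2=4$, $\sigma_3=6$ and $\sigma_{m+2}=2\sigma_m$. Consecutive ratios in this sequence alternate between $3/2$ and $4/3$. Thus
$$\sigma_m\ge2^{m/2+1}\quad(m\ge2),\qquad\frac{\sigma_m}{\sigma_{m-1}}\ge\frac m{m-1}\quad(m\ge3).\tag{5}$$

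**Lemma 6** *If a plain node has $N$ groups and surplus $m\ge2$, then its $m$ lightest groups have average volume at most $N/\sigma_m$.*

PROOF. We use induction on the level. At level $1$ the surplus is $1$ and there is nothing to prove.

Let $a'$ be a plain node of level at least $2$, and let $a$ be its nearest plain proper ancestor. Exact and mixed nodes have plain parents, so $a$ is the parent or the grandparent of $a'$. Let $a$ have $N$ groups and surplus $m$, and put
$$u=\begin{cases}\min\{1,N/\sigma_m\}&\text{if }m\ge2,\\1&\text{otherwise.}\end{cases}\tag{6}$$
By induction and Lemma 5(a), every exact or mixed child of $a$ holds $N+1$ groups of volume at most $u$. In a mixed child, one of them has volume at most $u/2$.

*Case 1: $a'$ is a child of $a$.* Then $a'$ is ordinary, with $N$ groups and surplus $m-1$. Suppose $m-1\ge2$. By Lemma 5(b) and (5), its $m-1$ lightest groups have average volume at most
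$$\frac m{m-1}\cdot\frac N{\sigma_m}\le\frac N{\sigma_{m-1}}.$$

*Case 2: $a'$ is an ordinary child of an exact or mixed child of $a$.* Then $a'$ has $N+1$ groups and surplus $m$. Suppose $m\ge2$. Apply Lemma 5(b) to all $N+1$ groups of the parent of $a'$. It shows that the $N$ lightest groups of $a'$ have average volume at most $(N+1)u/N\le(N+1)/\sigma_m$. Since $m\le N$, the same bound holds for the $m$ lightest.

*Case 3: $a'$ is a special child of a mixed child of $a$.* Then $a'$ has $N+2$ groups and surplus $m+2$. Apply Lemma 5(a) to the single half held by the parent of $a'$. It shows that every group of $a'$ has volume at most $u/2$. If $m\ge2$, then $u/2\le N/\sigma_{m+2}$. If $m\in\{0,1\}$, then $u/2=1/2\le(N+2)/\sigma_{m+2}$, because $N\ge1$ and $\sigma_{m+2}\le6$. If $m<0$, there is nothing to prove. □

**Lemma 7** *Every leaf receives total volume at most $\beta_h$.*

PROOF. A plain leaf with surplus $m\le h$ has $N=(h+m)/2$ groups, so its volume is at most $N$. If $m\ge2$, Lemma 6 also bounds its volume by
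$$N-m+mN/\sigma_m.\tag{7}$$
An exact or mixed leaf has a plain parent with some surplus $m\le h-1$ and with $N=(h-1+m)/2$ groups. By Lemmas 5(a) and 6, the volume of the leaf is at most
$$(N+1)u,\tag{8}$$
where $u$ is given by (6).

*The case $h\ge7$.* Consider a plain leaf. If $m\le2\log_2h$, then $N\le\beta_h$. Otherwise $\sigma_m\ge2h\ge2N$ by (5), and (7) is at most $N-m/2=h/2$.

For an exact or mixed leaf we have $N+1=(h+1+m)/2\le h$. There are three ranges.

- If $m\le2\log_2h-1$, then $N+1\le\beta_h$.
- If $m\ge2\log_2h$, then $u\le1/2$, and (8) is at most $h/2$.
- In between, $\sigma_m\ge\sqrt2\,h$, and (8) is at most $(\beta_h+1/2)/\sqrt2\le\beta_h$.

*The case $h\le6$.* A plain leaf holds more than $\lfloor h/2\rfloor+1$ groups only if $m\ge3$. An exact or mixed leaf does so only if $m\ge2$. In each case the parity of $m$ is determined by $h$, and neither case occurs for $h\le2$. The table lists all remaining possibilities.

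| $h$ | $\beta_h$ | bound (7) | bound (8) |
|---|---|---|---|
| 3 | 2 | $3/2$ for $m=3$ | $3/2$ for $m=2$ |
| 4 | 3 | $2$ for $m=4$ | $2$ for $m=3$ |
| 5 | 3 | $3$ for $m=3$; $25/12$ for $m=5$ | $3$ for $m=2$; $5/2$ for $m=4$ |
| 6 | 4 | $7/2$ for $m=4$; $9/4$ for $m=6$ | $10/3$ for $m=3$; $5/2$ for $m=5$ |

Every entry is at most $\beta_h$. □

This proves Theorem 5. Applying it to the labeling of Theorem 4 proves Theorem 3.

## 4. HGP ON ARBITRARY GRAPHS

A *decomposition tree* of $G$ is a tree $T$ with $V\subseteq V(T)$, together with the following data. There is a map $\mu:V(T)\to V$ that is the identity on $V$. Each tree edge $f=xy$ has a path $P_f$ in $G$ from $\mu(x)$ to $\mu(y)$. The weight $w_T(f)$ is the total weight of the edges of $G$ whose endpoints are separated by $f$.

For $e\in E$, let $\mathrm{load}_T(e)=\sum_{f:\,e\in P_f}w_T(f)$.

**Theorem 6 (Räcke [13])** *For a connected weighted graph $G$, one can compute in polynomial time decomposition trees $T_i$ and coefficients $\pi_i\ge0$ with $\sum_i\pi_i=1$, such that every edge $e$ satisfies $\sum_i\pi_i\,\mathrm{load}_{T_i}(e)\le O(\log n)\,w(e)$.*

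If $G$ is disconnected, we apply the theorem to each component and join the trees by edges of weight zero, which need no paths. We couple the distributions of the components through one uniform number in $[0,1]$, so the number of trees stays polynomial.

PROOF OF THEOREM 1. Run the algorithm of Theorem 3 on every $T_i$, and return the solution that is cheapest in $G$. Its loads are at most $(1+\epsilon)\beta_h$.

Suppose that $p$ respects a labeling $\ell$ of a decomposition tree. For $uv\in E$, let $j$ be the least label on the tree path from $u$ to $v$. Then $u$ and $v$ lie in one level-$j$ cluster. So the edge $uv$ pays at most $cm(j)$ per unit of weight, which is at most the sum of $cm(\ell(f))$ along that path. Summing over $E$ shows that $\mathrm{cost}(p)$ is at most the cost of $\ell$. Hence our solution costs at most $\min_i\mathrm{OPT}_{T_i}$.

Let $p^*$ be an optimal feasible solution, and put $\rho(u,v)=cm(\mathrm{LCA}(p^*(u),p^*(v)))$. This is a pseudometric on $V$. Label each edge $xy$ of $T_i$ by $\mathrm{LCA}(p^*(\mu(x)),p^*(\mu(y)))$. Then $p^*$ respects this labeling. The triangle inequality along the paths $P_f$ gives
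$$\mathrm{OPT}_{T_i}\le\sum_fw_{T_i}(f)\sum_{e\in P_f}\rho(e)=\sum_{e\in E}\mathrm{load}_{T_i}(e)\,\rho(e).$$
Averaging with the coefficients $\pi_i$ yields $\min_i\mathrm{OPT}_{T_i}\le O(\log n)\,\mathrm{OPT}$.

If $G$ is a tree, we use the single decomposition tree $T=G$. It has $\mathrm{load}_T(e)=w(e)$, so the cost is at most $\mathrm{OPT}$. □

## 5. TIGHTNESS OF THE VIOLATION

We prove Theorem 2 by a reduction from Set Cover with sets of bounded size.

**Theorem 7 (Trevisan [16], building on Feige [6])** *For every constant $\gamma$ there is a constant $s$ such that, unless P = NP, Set Cover with sets of size at most $s$ has no polynomial-time $\gamma$-approximation.*

Let $g=\lfloor h/2\rfloor$, and take the constant $s$ for $\gamma=g^2$. Fix a Set Cover instance with universe $U$, and an integer $t$ with $|U|/s\le t\le|U|$.

Add new elements to $U$ to obtain $X=\{1,\dots,st\}$. Let $\mathcal F$ consist of all $s$-element subsets of $X$ whose intersection with $U$ lies inside one of the given sets, and let $q=|\mathcal F|$.

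A cover of $U$ by at most $t$ sets can be made disjoint and padded, giving a partition of $X$ into $t$ members of $\mathcal F$. Conversely, a cover of $X$ by members of $\mathcal F$ gives a cover of $U$ that is no larger. Let $n_x$ be the number of members containing $x$. We discard $t$ if some $n_x$ is zero, since then no cover of size at most $t$ exists.

Define
$$\Lambda=gsq(st)^{2sg}+1,\qquad\kappa(x)=\sum_{i=0}^{2sg}x^i\Lambda^{i+1},\qquad\Sigma=\sum_{x\in X}n_x\kappa(x),\qquad B=g\Sigma+1.$$
We create the following *items*:

- for each $F\in\mathcal F$, a *head* of size $B-\sum_{x\in F}\kappa(x)$;
- for each $x\in X$, one *marked token* of size $\kappa(x)-1$ and $n_x-1$ *unmarked tokens* of size $\kappa(x)$;
- $t$ *fillers* of size $s$.

The sizes are polynomially bounded positive integers, and they sum to $qB$.

**Lemma 8** *(a) If $U$ has a cover by at most $t$ sets, the items can be partitioned into $q$ bins of total size $B$ each.*

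*(b) Let $1\le N\le g$. Given a partition of $N$ copies of the items into $q$ bins of total size $NB$ each, one can find in polynomial time a cover of $U$ by at most $g^2t$ sets.*

PROOF. (a) Take a partition of $X$ into $t$ members of $\mathcal F$. Put the head of each such member in a bin with the marked tokens of its elements and one filler. Put every other head in a bin with unmarked tokens of its elements.

(b) The size of a bin differs by at most $g\Sigma<B$ from $B$ times its number of heads. So every bin has exactly $N$ heads.

Fix a bin. Let $Y$ be the multiset of elements of its tokens, and let $Z$ be the multiset union of the sets of its heads. Then
$$\big(s\cdot\#\text{fillers}-\#\text{marked tokens}\big)+\sum_{i=0}^{2sg}\Lambda^{i+1}\Big(\sum_{x\in Y}x^i-\sum_{x\in Z}x^i\Big)=0.$$
Each bracket is an integer of absolute value less than $\Lambda$, so all of them vanish.

The first bracket shows that a bin with a marked token contains a filler. The others show that every polynomial of degree at most $2sg$ has the same sum over $Y$ as over $Z$. Applying this to $\prod_{z\in Z}(x-z)^2$, which has degree $2sN$, shows that every element of $Y$ occurs in $Z$.

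At most $Nt$ bins contain a filler, and they contain all marked tokens. Their at most $N^2t$ heads therefore cover $X$. □

PROOF OF THEOREM 2. Let $H$ have degrees $\Delta_{2i}=q$ and $\Delta_{2i+1}=B$ for $0\le i<g$. If $h$ is odd, let $\Delta_{h-1}=2$.

We organize the vertices into nested *blocks*, with $V$ as the only level-$0$ block. For $i<g$, a level-$2i$ block has one sub-block per item. The sub-block of an item of size $b$ consists of $b$ blocks of level $2i+2$. If $h$ is odd, a level-$(h-1)$ block has two sub-blocks. A level-$h$ block is a single vertex of demand $1$. Thus a level-$2i$ block has $C_{2i}$ vertices. The instance is feasible and has polynomial size.

Let $W=n^{c+1}$. Set $cm(j)=W^{h-j}$ for $j<h$ and $cm(h)=0$. In each block of level $j<h$, choose one vertex from every sub-block, and join the chosen vertices by a path with edge weights $W^j$. The resulting graph $G$ is a tree.

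Suppose that $U$ has a cover by at most $t$ sets. Applying Lemma 8(a) recursively gives a feasible solution that maps each level-$j$ block below one level-$j$ node. Every edge then pays at most $W^h$, so $\mathrm{OPT}<nW^h$.

An $(n^c,\beta)$-bicriteria algorithm therefore returns a solution of cost less than $W^{h+1}$. In this solution, the endpoints of every edge of weight $W^j$ lie below a common level-$j$ node. Hence each level-$j$ block lies below one level-$j$ node. Since $\beta<g+1$, no level-$2i$ node holds more than $g$ blocks of level $2i$.

Walk down from the root, which holds one block. Suppose that the current node has level $2i<2g$ and holds $N$ blocks of that level, with $i+1\le N\le g$. Its children define a partition of $N$ copies of the items into $q$ bins.

- If all bins have size $NB$, we stop and apply Lemma 8(b).
- Otherwise some child holds more than $NB$ blocks of level $2i+2$. One of its $B$ children then holds at least $N+1$ of them, and we move to that node.

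The walk must stop before level $2g$, where it would find at least $g+1$ blocks. So we obtain a cover by at most $g^2t$ sets. Trying every $t$ and keeping the smallest cover found gives a $g^2$-approximation for Set Cover with sets of size at most $s$. By Theorem 7, P = NP. □
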